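\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Smooth Minimax Optimization on an Arbitrary Dual Domain:\\ Entropy Numbers Replace the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

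\begin{abstract}
We consider first order methods for $\min_x\max_{y\in\cY}g(x,y)$, where $g$ is $L$-smooth, $\sigma$-strongly convex in $x$ and concave in $y$. Thekumparampil, Jain, Netrapalli and Oh obtained a primal-dual gap of order $N^{-2}$ after $N$ oracle calls, up to logarithms. Later work sharpened this to $L^2D^2/(\sigma N^2)$, where $D$ is the diameter of $\cY$, and this is optimal when $\cY$ is a high-dimensional ball. Under the same assumptions we show that, up to logarithms, $D$ can be replaced by the radius at which $\cY$ is covered by $2^{\Omega(k)}$ balls, where $k=\min\{N,\sigma N^2/L\}$. If these radii decay like $k^{-s}$, the rate becomes $N^{-2-2s}$. The method is also near-optimal on each individual convex domain: any power law that some deterministic method attains on that domain, even for bilinear problems only, our method attains for all smooth problems, up to logarithms, once $N\ge L/\sigma$. For nonconvex--concave problems the complexity improves from $\eps^{-3}$ to $\eps^{-2-1/(1+s)}$.
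\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the oracle complexity of
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \max_{y\in\cY}\ g(x,y),
\end{equation}
where $\cY\subset\R^q$ is a known compact convex set of diameter $D>0$, the function $g$ is $L$-smooth, and $g(x,\cdot)$ is concave. Suppose first that $g(\cdot,y)$ is $\sigma$-strongly convex, and put $\kappa=L/\sigma$. The main theorem of \cite{TJNO} says that $K$ iterations of the DIAG algorithm, costing $O(\sqrt\kappa K\log^2K)$ gradients, give a primal-dual gap of at most $6L^2D^2/(\sigma K(K+1))$. The factor $\sqrt\kappa$ was removed in \cite{LJJ}. The resulting rate $\Ot(L^2D^2/(\sigma N^2))$ in the number $N$ of calls matches the lower bound of \cite{OX}.

That lower bound is proved on a high-dimensional Euclidean ball. In a given problem, however, the domain is fixed and only $g$ is unknown. A dual player who chooses a Lipschitz test function, or a point of an ellipsoid with decaying axes, has far fewer distinguishable options than one who ranges over a ball. We ask what the best rate is for a given $\cY$.

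Our first result replaces the diameter by an entropy number. Let $e_j(\cY)$ be the smallest radius at which $2^j$ balls centered in $\cY$ cover $\cY$. For any $k\ge1$, with $N=\max\{k,\sqrt{\kappa k}\}$, we obtain in $\Ot(N)$ calls the gap
\begin{equation}\label{eq:headline}
\frac{25L^2D_k^2}{\sigma N^2},\qquad\text{where}\quad D_k\le\min\Big\{D,\ 15\lceil\log_2(q+1)\rceil\,e_{\lfloor k/7\rfloor}(\cY)\Big\}.
\end{equation}
No assumption on $g$ or $\cY$ is added to those of \cite{TJNO}. Up to logarithms the bound is never worse than the optimal diameter bound, and its exponent is better whenever the entropy numbers decay polynomially.

The effective diameter $D_k$ is defined by a geometric game on $\cY$. Our second result shows that it determines the optimal polynomial rate of \emph{every} compact convex domain. No symmetry or description by a norm is required. Our third result carries \eqref{eq:headline} over to nonconvex $g(\cdot,y)$.

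\bigskip\noindent\textbf{Summary of contributions} (see Table~\ref{tab:results}):\\
1. The rate \eqref{eq:headline} for strongly-convex--concave problems with general coupling (Theorem~\ref{thm:main}).\\
2. Near-optimality of this rate on each individual domain (Theorem~\ref{thm:opt}).\\
3. A domain-dependent improvement of the $\eps^{-3}$ bound for nonconvex--concave problems (Theorem~\ref{thm:nc}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Setting & Quantity & Previous bound & This paper\\
\midrule
Strongly convex, any $\cY$ & gap & $L^2D^2/(\sigma N^2)$ \cite{TJNO,LJJ} & $L^2D_k^2/(\sigma N^2)$\\
Strongly convex, $e_j=O(j^{-s})$ & gap & $N^{-2}$ \cite{TJNO,LJJ} & $N^{-2-2s}$\\
Nonconvex, $e_j=O(j^{-s})$ & calls & $\eps^{-3}$ \cite{TJNO,PZL} & $\eps^{-2-1/(1+s)}$\\
\bottomrule
\end{tabular}
\caption{Bounds for general smooth coupling that depend at most polylogarithmically on the dimensions. Logarithmic factors are omitted.}\label{tab:results}
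\end{table}

\bigskip\noindent\textbf{Related works}:
After \cite{TJNO,LJJ}, the dependence on condition numbers and logarithms was refined in \cite{WL,KG}. The optimal dependence on separate block constants in the strongly-convex--strongly-concave case was found in \cite{PDD}. For nonconvex--concave problems, \cite{PZL} proves that $\eps^{-3}$ is the exact order in the worst case over domains of a given diameter. These bounds do not use the shape of $\cY$. When $q$ is small, cutting plane methods converge linearly at a cost polynomial in $q$ \cite{Gladin,FG}.

The closest work concerns particular domains. For smooth convex minimization over the $\ell_1$ ball, the rate $N^{-3}$ asked about in \cite{Guz} was obtained for quadratics in \cite{Ouy}, and in general, up to logarithms, in \cite{MBGM,Log}. Other $\ell_p$ balls are treated in \cite{MBGM}, and matrix games in \cite{KOS}. The idea of combining a level method with a well-chosen center of nested convex sets appears in \cite{MG,MBGM,Log}. For Lipschitz minimization, \cite{BGMM} bounds a related online game by the sequential fat-shattering dimension, and Lemma~\ref{lem:slow} below is a bound of that kind. To our knowledge, the entropy bound in \eqref{eq:headline}, the reduction from general smooth saddle problems to the game, and optimality on every domain are new. The form of our optimality statement follows the universality theorem for online mirror descent \cite{SST}.

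The algorithm also uses standard components: levels and contracted query points \cite{LNN,Lan}, averaging of quadratic lower models \cite{DFR}, and a fixed point iteration like the one in \cite{TJNO}. Other borrowed tools are credited where they are used.

\bigskip\noindent\textbf{Notations}:
Norms are Euclidean, $B(z,r)$ is a closed ball, and $\cP_K$ is the projection onto $K$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\Ot$ hides powers of logarithms of the problem parameters, including $q$.

\bigskip\noindent\textbf{Paper organization}:
Section~\ref{sec:prelim} defines the model and the effective diameter. Sections~\ref{sec:sc} and~\ref{sec:nc} treat the strongly convex and nonconvex cases, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:facts} states the results we quote, and Appendix~\ref{app:proofs} contains the remaining proofs.

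\section{Preliminaries and background material}\label{sec:prelim}
\subsection{Minimax problems}
As in \cite{TJNO}, we call $g$ \emph{$L$-smooth} if each of $\nabla_xg$ and $\nabla_yg$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ between $(x,y)$ and $(x',y')$. One oracle call returns $g$, $\nabla_xg$ and $\nabla_yg$ at a point of $\R^p\times\cY$. Only oracle calls are counted. Write
\[
f(x)=\max_{y\in\cY}g(x,y),\qquad h(y)=\min_xg(x,y).
\]
In the strongly convex case a saddle point $(x^*,y^*)$ exists. We call $(x,y)\in\R^p\times\cY$ an \emph{$\eps$-primal-dual pair} if its gap $f(x)-h(y)$ is at most $\eps$.

In the nonconvex case, let $\hat x$ minimize the $L$-strongly convex function $f+L\|\cdot-x\|^2$. The gradient of the Moreau envelope $f_{1/(2L)}$ at $x$ is $2L(x-\hat x)$. We call $x$ an \emph{$\eps$-first order stationary point} ($\eps$-FOSP) if this vector has norm at most $\eps$.

\subsection{The effective diameter}
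\begin{definition}
The \emph{cutting game with margin $r>0$} starts from $K_0=\cY$. In round $t$ the player names $z_t\in\cY$. The adversary answers with a compact convex set $K_t\subseteq K_{t-1}$ that is disjoint from $B(z_t,r)$. The player wins when $K_t$ is empty. Let $r_k$ be the infimum of the margins at which the player can force a win within $k$ rounds. The \emph{$k$-th effective diameter} of $\cY$ is $D_k=\sqrt k\,r_k$.
\end{definition}

A strategy that wins at one margin also wins at every larger margin, and $r_k$ is nonincreasing in $k$. The following estimate is the main geometric input to the upper bound.

\begin{lemma}\label{lem:entropy}
For every compact convex $\cY\subset\R^q$ and every $k\ge1$,
\[
D_k\le D\qquad\text{and}\qquad D_k\le15\lceil\log_2(q+1)\rceil\,e_{\lfloor k/7\rfloor}(\cY).
\]
\end{lemma}

The proof is in Appendix~\ref{app:entropy}. It is tempting to take a net of $\cY$ and discard a constant fraction of it in each round. This fails, because a finite set need not have a point through which every cut is balanced. We instead play centers of gravity of a log-concave measure built on the convex hull of the net. Convexity of $\cY$ makes the net almost convex, and this keeps the total mass of the measure small.

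\section{Strongly-convex concave saddle point problem}\label{sec:sc}
Throughout this section $g$ is $L$-smooth, $g(\cdot,y)$ is $\sigma$-strongly convex with $0<\sigma\le L$, and $g(x,\cdot)$ is concave. Given an integer $k\ge1$, set
\begin{equation}\label{eq:param}
\theta=\frac1{\min\{k,\kappa\}},\qquad \alpha=\min\Big\{1,\frac\kappa k\Big\},\qquad\text{so that}\quad\theta\alpha=\frac1k .
\end{equation}

\subsection{Conceptual version}
The method keeps points $\bar x,\bar y$, a number $U$, and a quadratic $Q(x)=b+\frac\sigma2\|x-c\|^2$, such that
\begin{equation}\label{eq:invariant}
f(\bar x)\le U\qquad\text{and}\qquad Q\le g(\cdot,\bar y).
\end{equation}
The gap of $(\bar x,\bar y)$ is then at most $U-b$. To shrink it, fix the level $v=(U+b)/2$ and start a cutting game. When the player proposes $z$, consider the local saddle problem
\begin{equation}\label{eq:local}
G(x,y)=(1-\theta)Q(x)+\theta g(x,y),\qquad y\in Z=(1-\alpha)\bar y+\alpha\big(\cY\cap B(z,r)\big).
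\end{equation}
Suppose we have its exact solution $(x,y')$, with $y'=(1-\alpha)\bar y+\alpha u$. Let $\lambda$ be the linearization of $g(x,\cdot)$ at $y'$. Then $u$ maximizes $\lambda$ on $\cY\cap B(z,r)$, and there are two cases.
\begin{itemize}
\item If $\lambda(u)<v$, intersecting with $\{\lambda\ge v\}$ is a legal move for the adversary. After at most $k$ such moves nothing is left of $\cY$, which allows us to lower $U$ to $v$.
\item If $\lambda(u)\ge v$, then $G(\cdot,y')$ gives a new lower model, whose minimum is at least $b+(v-b)/k$.
\end{itemize}
Hence $O(k)$ local problems reduce $U-b$ by a constant factor. The domain enters this count only through the game.

\subsection{Error analysis}
We choose $r$ so small that the local problem can be solved accurately enough at nearly the cost of a minimization in $x$ alone.

\begin{lemma}[Local step]\label{lem:local}
Let $Z\subseteq B(y^\circ,\rho)$ be compact and convex, with $y^\circ\in Z$. Let $G$ be $M$-smooth and $\sigma$-strongly-convex--concave on $\R^p\times Z$, and let $c\in\R^p$. With
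\[
O\Big(\sqrt{M/\sigma}\,\log^2\Big(2+\frac M\sigma+\frac{\|\nabla_xG(c,y^\circ)\|}{M\rho}\Big)\Big)
\]
calls one can find $(x,y')\in\R^p\times Z$ such that
\begin{equation}\label{eq:localout}
\|\nabla_xG(x,y')\|^2\le\sigma M\rho^2,\qquad \max_{y\in Z}\ip{\nabla_yG(x,y')}{y-y'}\le M\rho^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:local}. Algorithm~\ref{alg:main} gives the full method. In it, $b$ and $c$ always denote the minimum and the minimizer of the current $Q$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$g,L,\sigma,x_0,k,\eps$, and a strategy that wins within $k$ rounds at margin $r=\sqrt{\eps/(24\alpha L)}$}
Take any $y_{-1}\in\cY$, and let $y_0$ maximize $\ip{\nabla_yg(x_0,y_{-1})}{\cdot}$ on $\cY$\;
$(\bar x,\bar y)\gets(x_0,y_0)$, \quad $U\gets g(x_0,y_0)+\max_{y\in\cY}\ip{\nabla_yg(x_0,y_0)}{y-y_0}$\;
$Q\gets g(x_0,y_0)+\ip{\nabla_xg(x_0,y_0)}{\cdot-x_0}+\frac\sigma2\|\cdot-x_0\|^2$\;
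\While{$U-b>\eps$}{
 $\Delta\gets U-b$, \ $v\gets b+\Delta/2$, \ $K\gets\cY$; start a new game and let $z$ be the first move\;
 \While{$K\ne\emptyset$ and $b<v-\Delta/4$}{
  Get $(x,y')$ from Lemma~\ref{lem:local} for \eqref{eq:local}, with $M=2\theta L$, $\rho=\alpha r$, $y^\circ=(1-\alpha)\bar y+\alpha z$\;
  Write $y'=(1-\alpha)\bar y+\alpha u$, and set $\lambda\gets g(x,y')+\ip{\nabla_yg(x,y')}{\cdot-y'}$\;
  \eIf{$\lambda(u)+\eps/12<v$}{
   \emph{Cut:} store $(x,\lambda)$; $K\gets K\cap\{\lambda\ge v\}$; if $K\neq\emptyset$, let $z$ be the reply to $K$\;
  }{
   \emph{Ascent:} $Q\gets G(x,y')+\ip{\nabla_xG(x,y')}{\cdot-x}+\frac\sigma2\|\cdot-x\|^2$, \ $\bar y\gets(1-\theta)\bar y+\theta y'$\;
  }
 }
 \If{$K=\emptyset$}{
  Find convex weights $\pi_i$ on the stored pairs $(x_i,\lambda_i)$ with $\max_\cY\sum_i\pi_i\lambda_i\le v$\;
  $\bar x\gets\sum_i\pi_ix_i$, \ $U\gets v$\;
 }
}
\KwRet{$(\bar x,\bar y)$}
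\caption{Level-Cut, for strongly-convex--concave problems}\label{alg:main}
\end{algorithm}

\begin{theorem}[Convergence rate of Level-Cut]\label{thm:main}
Let $g$ be $L$-smooth and $\sigma$-strongly-convex--concave on $\R^p\times\cY$, where $\cY\subset\R^q$ is compact and convex. Let $k\ge1$ be an integer and $N=\max\{k,\sqrt{\kappa k}\}$. For every positive
\[
\eps\ \ge\ \frac{25L^2D_k^2}{\sigma N^2},
\]
Algorithm~\ref{alg:main} is well defined and returns an $\eps$-primal-dual pair after $O(N\Lambda^3)$ oracle calls, where
\[
\Lambda=\log\big(2+k\kappa+\kappa L(\|x_0-x^*\|+D)^2/\eps\big).
\]
In particular this holds with $D_k$ replaced by $D$, or by $15\lceil\log_2(q+1)\rceil e_{\lfloor k/7\rfloor}(\cY)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Remark 1}: If $e_j(\cY)\le Rj^{-s}$ for all $j\geq1$, then for $N\ge\max\{\kappa,7\}$ the gap after $\Ot(N)$ calls is $\Ot(L^2R^2/(\sigma N^{2+2s}))$. Two classical entropy estimates (see \cite{KT}) give examples that are uniform in $q$. An ellipsoid with semi-axes $i^{-s}$ has $e_j=O_s(j^{-s})$. The $1$-Lipschitz functions from $q$ points of $[0,1]^d$ to $[-1,1]$, under the root mean square norm, have $e_j=O_d(j^{-1/d})$, so their rate is $N^{-2-2/d}$.

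\medskip\noindent\textbf{Remark 2}: The theorem concerns oracle complexity. The strategy depends only on the known set $\cY$ and on the cuts, but we do not claim that it is cheap to compute for general $\cY$. Unlike DIAG, the method uses function values as well as gradients.

\subsection{Optimality on every domain}
We compare Level-Cut with methods that are tailored to $\cY$ and need only handle the bilinear problems
\begin{equation}\label{eq:bilinear}
g(x,y)=\frac\sigma2\|x\|^2+L\ip{x}{Hy-y_H},\qquad \|H\|_{\rm op}\le1,\quad \max_{y\in\cY}\|Hy-y_H\|\le2D .
\end{equation}
Here $p$, $H\in\R^{p\times q}$ and $y_H\in\R^p$ are arbitrary. These problems satisfy the assumptions of Theorem~\ref{thm:main}, with $\|x^*\|\le2\kappa D$. Let $(L^2/\sigma)\,\cE_N(\cY)$ be the infimum, over deterministic methods making fewer than $N$ calls, of the worst gap on this class. The substitution $x=\kappa x'$ shows that $\cE_N(\cY)$ does not depend on $L$ or $\sigma$.

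\begin{theorem}[Optimality of Level-Cut]\label{thm:opt}
Let $\cY\subset\R^q$ be compact and convex.
\begin{enumerate}
\item[(a)] Suppose that $\cE_N(\cY)\le A^2N^{-\nu}$ for all $N\ge1$, where $A>0$ and $\nu\ge2$. Then for all $k\ge1$,
\[
D_k^2/k^2\le\big(C\nu\log(3qk)\big)^{6\nu}A^2k^{-\nu}.
\]
Hence, for fixed $\nu$ and every integer $N\ge\kappa$, Level-Cut reaches the gap $\Ot\big((L^2/\sigma)A^2N^{-\nu}\big)$ in $\Ot(N)$ calls on every problem covered by Theorem~\ref{thm:main}.
\item[(b)] Suppose that $\cY$ is closed under setting coordinates to zero. For every $N$ and every $\eta>\cE_N(\cY)$, there is $k\le CN\log^2\big(3qN(1+D^2/\eta)\big)$ with $D_k^2/k^2\le C\eta$.
\end{enumerate}
\end{theorem}

Part (a) says that no deterministic method has a better polynomial rate than Level-Cut on any convex domain. Part (b) removes the restriction to power laws for a class that includes boxes, $\ell_p$ balls, ellipsoids in their principal axes, and packing polytopes.

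The proof is in Appendix~\ref{app:opt}. We first show that a deep binary tree of separated halfspaces in $\cY$ yields a hard bilinear instance. We then turn the absence of such trees into a winning strategy. For $\nu\le3$ this is done by a supermartingale argument. For $\nu>3$ we bound the entropy numbers and apply Lemma~\ref{lem:entropy}.

\section{Nonconvex concave saddle point problem}\label{sec:nc}
Now $g(\cdot,y)$ may be nonconvex. We use the inexact proximal point scheme of \cite{TJNO} with Level-Cut as the inner solver. Given $x_t$, apply Algorithm~\ref{alg:main} to $g(x,y)+L\|x-x_t\|^2$, starting at $x_t$, with accuracy $\eps'=\eps^2/(32L)$. Call its primal output $x_{t+1}$. Stop and return $x_t$ when $\|x_{t+1}-x_t\|\le\eps/(4L)$.

\begin{theorem}\label{thm:nc}
Let $g$ be $L$-smooth and concave in $y$, and let $\Delta_f=f(x_0)-\inf f<\infty$. Let $k$ be the least positive integer with $D_k/k\le\eps/(85L)$. The scheme returns an $\eps$-FOSP after
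\[
O\Big(\Big(1+\frac{L\Delta_f}{\eps^2}\Big)\,k\,\log^3\Big(2+\frac{LD}\eps+\frac{L\Delta_f}{\eps^2}\Big)\Big)
\]
calls. We always have $k\le1+85LD/\eps$. If $e_j(\cY)\le Rj^{-s}$ for all $j\ge1$, then $k=\Ot\big(1+(LR/\eps)^{1/(1+s)}\big)$.
\end{theorem}

\begin{proof}
Each subproblem is $3L$-smooth and $L$-strongly convex. Since $225LD_k^2/k^2\le\eps'$, Theorem~\ref{thm:main} applies. So $x_{t+1}$ minimizes $f+L\|\cdot-x_t\|^2$ to within $\eps'$, and strong convexity gives $\|x_{t+1}-\hat x_t\|\le\sqrt{2\eps'/L}=\eps/(4L)$. If the scheme stops, then $2L\|x_t-\hat x_t\|\le\eps$. If it does not, then
\[
f(x_{t+1})\le f(x_t)+\eps'-L\|x_{t+1}-x_t\|^2\le f(x_t)-\frac{\eps^2}{32L}.
\]
Thus at most $1+32L\Delta_f/\eps^2$ subproblems are solved. In each of them the initial distance satisfies $L\|x_t-\hat x_t\|^2\le f(x_t)-f(\hat x_t)\le\Delta_f$. The bounds on $k$ follow from Lemma~\ref{lem:entropy}. Together these bound $\Lambda$ by a constant times the stated logarithm.
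\end{proof}

\section{Conclusion}\label{sec:conc}
The diameter in the accelerated rate for strongly-convex--concave problems can be replaced by an effective diameter, which is at most an entropy number times a logarithm of the dimension. On every convex domain this quantity determines the best polynomial rate of deterministic methods, up to logarithms.

Several questions are left open. For general domains we prove optimality against power laws, not at each separate $N$. We give no matching lower bound for $N<\kappa$, for randomized methods, or for Theorem~\ref{thm:nc}. We have not tried to minimize the logarithmic factors. It would also be useful to know which domains admit near-optimal strategies that run in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos, V. Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{BPS} S. Ben-David, D. P\'al, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
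\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM J. Optim.}, 2018.
\bibitem{FG} I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
\bibitem{Gladin} E. Gladin et al. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280.
\bibitem{Guz} C. Guzm\'an. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
\bibitem{HU} D. Hyers, S. Ulam. Approximately convex functions. \emph{Proc. AMS}, 1952.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
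\bibitem{KT} A. Kolmogorov, V. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 1959.
\bibitem{KG} D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 2015.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 1995.
\bibitem{LJJ} T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{Log} T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
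\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
\bibitem{MG} D. Mart\'inez-Rubio, C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
\bibitem{MP} V. Milman, G. Pisier. Gaussian processes and mixed volumes. \emph{Ann. Probab.}, 1987.
\bibitem{Nem} A. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity}, 1992.
\bibitem{Ouy} Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
\bibitem{OX} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 2021.
\bibitem{PZL} S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
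\bibitem{PDD} I. Podlipnova et al. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
\bibitem{RST} A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.
\bibitem{SLB} M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
\bibitem{Sid} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{JASA}, 1967.
\bibitem{SST} N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
\bibitem{TJNO} K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS, 2019. arXiv:1907.01543.
\bibitem{Vit} R. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 1996.
\bibitem{WL} Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.
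\end{thebibliography}

\appendix
\section{Quoted results}\label{app:facts}
Let $\xi$ be a standard Gaussian vector, and let $\gw(K)=\E\max_{u\in K}\ip\xi u$ be the Gaussian width. Besides the theorems of Helly, Carath\'eodory and Danskin and the minimax theorem, we use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Inexact accelerated gradient descent} (from \cite[Proposition 4]{SLB}). Let $F$ be $\sigma$-strongly convex on $\R^p$, with $\chi\sigma$-Lipschitz gradient and minimizer $x_F$. If Nesterov's method is given gradients with errors of norm at most $\eta$, then
\[
\|x_t-x_F\|\le4\sqrt\chi\,\big(e^{-t/(2\sqrt\chi)}\|x_0-x_F\|+\eta/\sigma\big).
\]
\item[(F2)] \emph{Gr\"unbaum's inequality} \cite{LV}. For a log-concave probability density, a halfspace whose boundary passes through the mean has mass between $1/e$ and $1-1/e$.
\item[(F3)] \emph{\v{S}id\'ak's inequality} \cite{Sid}. If $W$ is an intersection of finitely many origin-symmetric slabs, then $\Pr(\xi\in W)$ is at least the product of the probabilities of the slabs. Also $\Pr(\xi\in W+v)\ge e^{-\|v\|^2/2}\Pr(\xi\in W)$, by symmetry of $W$ and $\cosh\ge1$.
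\item[(F4)] \emph{Reverse Urysohn inequality} (Figiel, Tomczak-Jaegermann and Pisier; see \cite[Chapter 6]{AGM}). For every origin-symmetric convex body $K\subset\R^m$ there is a positive definite $T$ with $\det T=1$ and
\[
\gw(TK)\le C\sqrt m\,\log(2m)\,\big(\vol K/\vol B(0,1)\big)^{1/m}.
\]
\item[(F5)] \emph{Sudakov's inequality and Gaussian comparison} \cite{AGM}. For $j\ge1$, a compact set $K$ is covered by $2^j$ balls of radius $C\gw(K)/\sqrt j$. For a linear map $T$ we have $\gw(TK)\le\|T\|_{\rm op}\gw(K)$.
\end{enumerate}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
For the first bound, fix $z_1\in\cY$ and play $z_{t+1}=\cP_{K_t}(z_1)$. While $K_t$ is nonempty,
\[
\|z_{t+1}-z_1\|^2\ge\|z_t-z_1\|^2+\|z_{t+1}-z_t\|^2>\|z_t-z_1\|^2+r^2 .
\]
So the player wins within $k$ rounds at margin $D/\sqrt k$.

The second bound follows from the first when $k<7$, since $e_0(\cY)\ge D/2$. Assume that $j=\lfloor k/7\rfloor\ge1$. Put $s=e_j(\cY)>0$ and $m=2\lceil\log_2(q+1)\rceil$. Let $S\subset\cY$ be an $s$-net with $|S|\le2^j$.

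\medskip\noindent\textbf{Step 1: the net is almost convex.} This step follows the argument for approximately convex functions in \cite{HU}. For $u,u'\in S$ the midpoint $(u+u')/2$ lies in $\cY$. Subtract from it a nearest point of $S$, and let $V$ be the set of all these differences. Then $0\in V$, $|V|\le4^j$, and $V\subset B(0,s)$. Write $\bar V=\conv V$. We claim that
\begin{equation}\label{eq:almost}
\conv S\subseteq S+m\bar V .
\end{equation}
By the definition of $V$, the midpoint of a point of $S$ and a point of $S+2\bar V$ lies in $S+V+\bar V\subseteq S+2\bar V$. Consider a segment with endpoints in $S$. Each of its dyadic points with denominator $2^{i+1}$ is the midpoint of an endpoint and a dyadic point with denominator $2^i$. By induction and closedness, the whole segment lies in $S+2\bar V$.

It follows that a convex combination of two points of $S+t\bar V$ lies in $S+(t+2)\bar V$. Hence a convex combination of $2^i$ points of $S$ lies in $S+2i\bar V$. By Carath\'eodory's theorem $q+1$ points suffice, which proves \eqref{eq:almost}.

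\medskip\noindent\textbf{Step 2: a log-concave measure of small mass.} Put $\tau=ms/\sqrt j$ and
\[
\mu(dy)=(2\pi\tau^2)^{-q/2}\exp\Big(-\frac{\dist(y,\conv S)^2}{2\tau^2}\Big)\,dy .
\]
This measure is log-concave. Its mass is a rescaled Wills functional \cite{Vit}, which we bound directly. For $\zeta\in m\bar V$ we have $-\|y-\zeta\|^2\le-\|y\|^2+2m\max_{\zeta'\in V}\ip y{\zeta'}$. Therefore \eqref{eq:almost} gives
\begin{equation}\label{eq:mass}
\mu(\R^q)\le|S|\sum_{\zeta'\in V}\E\,e^{m\ip\xi{\zeta'}/\tau}\le8^je^{m^2s^2/(2\tau^2)}=8^je^{j/2}.
\end{equation}

\noindent\textbf{Step 3: the strategy.} Let the margin be $r=2\tau$, and let $P_0=\R^q$. In round $t$, let $c_t$ be the center of gravity of $\mu$ restricted to $P_{t-1}$, and play $z_t=\cP_\cY(c_t)$. Suppose the answer $K_t$ is nonempty. Since $K_t\subseteq\cY$, we have $\dist(c_t,K_t)\ge\dist(z_t,K_t)>r$. So there is a unit vector $a_t$ with $\ip{a_t}{u-c_t}\ge r$ for all $u\in K_t$. Set
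\[
P_t=P_{t-1}\cap\{y:\ip{a_t}{y-c_t}\ge0\}.
\]
By (F2), $0<\mu(P_t)\le(1-1/e)\mu(P_{t-1})$.

Suppose that some $u\in K_T$ remains after $T$ rounds. Then $P_T\supseteq u+W$, where $W=\{y:|\ip{a_t}y|\le2\tau\text{ for all }t\le T\}$. Take $u_0\in S$ within distance $s$ of $u$. The density of $\mu$ dominates that of $u_0+\tau\xi$. By (F3) and $m\ge2$,
\[
\mu(P_T)\ge e^{-s^2/(2\tau^2)}\,0.95^T\ge e^{-j/8}\,0.95^T .
\]
Comparing with \eqref{eq:mass} gives $T\ln\frac{0.95}{1-1/e}\le j(\ln8+\frac58)$. So $0.4\,T\le2.71\,j$, and $T<7j$. The player therefore wins within $7j\le k$ rounds. Since $k\le13j$,
\[
D_k\le2\tau\sqrt k\le2\sqrt{13}\,ms\le15\lceil\log_2(q+1)\rceil s .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $F(x)=\max_{y\in Z}\{G(x,y)-M\|y-y^\circ\|^2\}$. The maximizer $y(x)$ is the fixed point of
\[
\Phi_x(y)=\cP_Z\Big(y^\circ+\frac1{2M}\nabla_yG(x,y)\Big),
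\]
and smoothness gives $\|\Phi_x(y)-\Phi_{\tilde x}(\tilde y)\|\le\frac12(\|x-\tilde x\|+\|y-\tilde y\|)$. Hence $y(\cdot)$ is $1$-Lipschitz, and $i$ iterations of $\Phi_x$ from $y^\circ$ find $y(x)$ to within $2^{-i}\rho$.

The function $F$ is $\sigma$-strongly convex. By Danskin's theorem $\nabla F(x)=\nabla_xG(x,y(x))$, which is $2M$-Lipschitz. This gradient can be computed with error $2^{-i}M\rho$ in $i+1$ calls. Moreover $\|c-x_F\|\le(\|\nabla_xG(c,y^\circ)\|+M\rho)/\sigma$.

Take $i=\lceil C\log(2M/\sigma)\rceil\ge3$, and run (F1) from $c$ for
\[
O\Big(\sqrt{M/\sigma}\,\log\big(2+M/\sigma+\|\nabla_xG(c,y^\circ)\|/(M\rho)\big)\Big)
\]
iterations. This gives $x$ with $\|x-x_F\|\le\frac\rho4\sqrt{\sigma/M}$. Let $y''$ and $y'=\Phi_x(y'')$ be the last two of $i$ iterates of $\Phi_x$ from $y^\circ$. Then
\[
\|\nabla_xG(x,y')\|\le2M\|x-x_F\|+2^{-i}M\rho\le\sqrt{\sigma M}\,\rho .
\]
For $y\in Z$, the projection inequality gives
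\[
\ip{\nabla_yG(x,y'')}{y-y'}\le2M\ip{y'-y^\circ}{y-y'}\le\frac M2\|y-y^\circ\|^2\le\frac{M\rho^2}2 .
\]
Finally $\|y'-y''\|\le2^{1-i}\rho\le\rho/4$ and $\|y-y'\|\le2\rho$. So replacing $y''$ by $y'$ in the gradient adds at most $M\rho^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We have $\alpha=\kappa k/N^2$, so the hypothesis on $\eps$ reads $\eps\ge25\alpha Lr_k^2$. Hence $r>r_k$, and the required strategy exists. Put
\[
\delta=\alpha Lr^2=\eps/24,\qquad\text{so that}\quad M\rho^2=2\theta\alpha\delta .
\]
Since $\sigma\le\theta L$, the function $G$ in \eqref{eq:local} is $M$-smooth. It is also $\sigma$-strongly-convex--concave, so Lemma~\ref{lem:local} applies. The invariant \eqref{eq:invariant} holds initially, by concavity and strong convexity. We call one pass of the outer loop a \emph{phase}.

\medskip\noindent\textbf{Cut steps.} Dividing the second inequality of \eqref{eq:localout} by $\theta\alpha$ gives
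\[
\lambda(u')\le\lambda(u)+2\delta\qquad\text{for all }u'\in\cY\cap B(z,r).
\]
In a cut step the right side is less than $v$. So the new $K$ is disjoint from $B(z,r)$ and is a legal answer in the game. A phase therefore has at most $k$ cut steps.

If $K$ becomes empty, then $\max_\cY\min_i\lambda_i<v$, and the weights $\pi_i$ exist by the minimax theorem. For every $y\in\cY$,
\[
g\Big(\sum_i\pi_ix_i,\,y\Big)\le\sum_i\pi_ig(x_i,y)\le\sum_i\pi_i\lambda_i(y)\le v .
\]
Thus the update of $(\bar x,U)$ preserves \eqref{eq:invariant}.

\medskip\noindent\textbf{Ascent steps.} Mark updated quantities with a plus sign. Strong convexity, \eqref{eq:invariant} and concavity give
\[
Q^+\le G(\cdot,y')\le(1-\theta)g(\cdot,\bar y)+\theta g(\cdot,y')\le g(\cdot,\bar y^+),
\]
so \eqref{eq:invariant} is preserved. Next, $\lambda(\bar y)\ge g(x,\bar y)\ge Q(x)\ge b$. Since $\lambda$ is affine,
\[
g(x,y')=\lambda(y')\ge(1-\alpha)b+\alpha\lambda(u).
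\]
Using the first inequality of \eqref{eq:localout}, we obtain
\[
b^+=G(x,y')-\frac{\|\nabla_xG(x,y')\|^2}{2\sigma}\ge(1-\theta)b+\theta g(x,y')-\theta\alpha\delta\ge b+\frac{\lambda(u)-b-\delta}k .
\]
In an ascent step $\lambda(u)\ge v-2\delta$, $v-b>\Delta/4$, and $\Delta>24\delta$. Hence $b^+\ge b+\Delta/(8k)$. The phase ends once $b$ has grown by $\Delta/4$, so it has at most $2k$ ascent steps.

\medskip\noindent\textbf{Number of phases.} Each phase lowers $U$ by $\Delta/2$ or raises $b$ by at least $\Delta/4$. So it multiplies $U-b$ by at most $3/4$. The choice of $y_0$ and smoothness give $\max_{y\in\cY}\ip{\nabla_yg(x_0,y_0)}{y-y_0}\le LD^2$. Put $R_0=\|x_0-x^*\|+D$. Since $\nabla_xg(x^*,y^*)=0$, we have $\|\nabla_xg(x_0,y_0)\|\le LR_0$. The initial value of $U-b$ is thus at most $2\kappa LR_0^2$, and there are $O(\Lambda)$ phases.

\medskip\noindent\textbf{Cost of a step.} At all times $Q(x^*)\le f(x^*)\le U$. Hence $\frac\sigma2\|c-x^*\|^2\le U-b$, and $\|c-x^*\|\le2\kappa R_0$. It follows that
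\[
\frac{\|\nabla_xG(c,y^\circ)\|}{M\rho}=\frac{\|\nabla_xg(c,y^\circ)\|}{2L\rho}\le\frac{3\kappa R_0}{2\rho},\qquad\text{where}\quad\rho^2=\frac{\alpha\eps}{24L}\ge\frac\eps{24Lk}.
\]
Also $M/\sigma=2\max\{1,\kappa/k\}$. By Lemma~\ref{lem:local}, one step costs $O((N/k)\Lambda^2)$ calls. With at most $3k$ steps per phase, the total is $O(N\Lambda^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
We use the sequential fat-shattering dimension \cite{RST} in the following form. For a bounded set $K$ and $\gamma>0$, put $\fat_\gamma(K)=-1$ if $K$ is empty, and $\fat_\gamma(K)\ge0$ otherwise. Say that $\fat_\gamma(K)\ge d+1$ if, for some unit vector $a$ and real $\vartheta$, both
\[
K\cap\{\ip a\cdot\le\vartheta\}\qquad\text{and}\qquad K\cap\{\ip a\cdot\ge\vartheta+\gamma\}
\]
have $\fat_\gamma\ge d$. Unfolding the definition of $\fat_\gamma(K)\ge d$ gives a binary tree of depth $d$ with a point of $K$ at each leaf. These points are $\gamma$-separated. So the dimension is finite, and $\fat_\gamma(\cY)=0$ for $\gamma>D$.

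\subsubsection{A deep tree gives a hard instance}
The instance is the usual bilinear chain \cite{Nem,OX}. The work lies in embedding it in an arbitrary domain, where we cannot rotate the dual variable.

\begin{lemma}\label{lem:lower}
There is an absolute constant $C_0$ such that, if $0<\gamma\le D$ and $\fat_\gamma(\cY)\ge C_0N\log(2ND/\gamma)$, then $\cE_N(\cY)\ge\gamma^2/(200N)$.
\end{lemma}

\begin{proof}
Take $L=\sigma=1$, $p=2N$, $\eta=\gamma/(8N)$, and $d=\lceil C_0N\log(2ND/\gamma)\rceil$. Let $S$ start as the set of $2^d$ leaves of a tree of depth $d$.

Any set $S$ of at least two leaves has two subsets $S^+,S^-$, each of size at least $|S|/(2d)$, that are separated by a gap $\gamma$ along a unit vector. To see this, descend from the root, always entering a child that holds at least as many points of $S$ as its sibling. The $d$ siblings together hold at least $|S|-1$ points. So one of them holds at least $|S|/(2d)$, and so does the child entered at that level.

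Fix a method. We may assume that it makes exactly $N-1$ calls, and we regard its output as query number $N$. We maintain a subspace $E$, initially zero, with an orthonormal basis such that $S$ has width at most $\eta$ along each basis vector. When a basis vector is added, this property is restored by pigeonholing, which divides $|S|$ by at most $1+D/\eta$. On receiving query $(x^t,y^t)$ we do the following.
\begin{enumerate}
\item Extend $E$ so that it contains $y^t-y^1$.
\item Take $S^\pm$ as above, separated along $a$. Since $\dim E\le2N$, they are separated along $\cP_{E^\perp}a$ by at least $\gamma-\eta\sqrt{2N}\ge\gamma/2$. Normalize this vector and choose its sign. We obtain a unit vector $w_t\perp E$ such that $\ip{w_t}{u-y^1}\ge\gamma/4$ on one of $S^\pm$. Replace $S$ by that subset.
\item Add $w_t$ to the basis of $E$. Now $\ip{w_t}{u-y^1}\in[\vartheta_t,\vartheta_t+\eta]$ on $S$, for some $\vartheta_t\ge\gamma/4$. Define $\phi_t(y)=\frac\gamma{4\vartheta_t}\ip{w_t}{y-y^1}$.
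\item Choose a unit vector $v_t\in\R^p$ orthogonal to $x^1,\dots,x^t$ and $v_1,\dots,v_{t-1}$.
\end{enumerate}
One round divides $|S|$ by at most $2d(1+D/\eta)^2$. For $C_0$ large we have $2^d\ge2[2d(1+D/\eta)^2]^N$, so $|S|\ge2$ throughout. With $\phi_0\equiv\gamma/4$, let
\[
g(x,y)=\frac12\|x\|^2+\frac12\sum_{i=1}^N\ip{v_i}x\big(\phi_{i-1}(y)-\phi_i(y)\big).
\]
For $i\ge t$ we have $\ip{v_i}{x^t}=0$ and $\phi_i(y^t)=0$. Hence the value and gradients of $g$ at query $t$ depend only on $v_1,\dots,v_t$ and $\phi_0,\dots,\phi_{t-1}$. They can be returned in round $t$, consistently with all later choices.

Let $u$ be a point of the final $S$. Then $\phi_i(u)\in[\gamma/4,\gamma/4+\eta]$ for all $i$. The gradients of the $\phi_i$ are orthogonal and have norm at most one, so the coupling matrix satisfies $\|H\|_{\rm op}\le1$. Also $\|Hu-y_H\|\le\eta\sqrt N/2\le D$. Thus $g$ belongs to the class \eqref{eq:bilinear}.

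The dual function is $h(y)=-\frac18\sum_i(\phi_{i-1}(y)-\phi_i(y))^2$. Since $\phi_N(y^N)=0$, the Cauchy--Schwarz inequality shows that the gap of the output is at least
\[
h(u)-h(y^N)\ge\frac18\Big(\frac{\gamma^2}{16N}-N\eta^2\Big)=\frac{3\gamma^2}{512N}\ge\frac{\gamma^2}{200N}.\qedhere
\]
\end{proof}

\subsubsection{Auxiliary lemmas for shallow trees}
An \emph{expert} maps each finite sequence of unit vectors to a real number. The next lemma is the standard expert construction \cite{BPS,RST}. We include its proof to fix the constants.

\begin{lemma}\label{lem:experts}
For $\gamma>0$ and $n\ge1$ there is a set $\Omega_\gamma$ of at most $(n(3+D/\gamma))^{\fat_\gamma(\cY)}$ experts with the following property. For every $u\in\cY$ and all unit vectors $a_1,\dots,a_n$, some $\omega\in\Omega_\gamma$ satisfies $|\omega(a_1,\dots,a_t)-\ip{a_t}u|\le2\gamma$ for all $t\le n$.
\end{lemma}

\begin{proof}
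Partition $\R$ into cells $I_i=[i\gamma,(i+1)\gamma)$. A learner keeps a set $K\ni u$, initially $\cY$. Given $a_t$, it guesses a cell that maximizes $\fat_\gamma(K\cap\{\ip{a_t}\cdot\in I_i\})$, with ties broken by a fixed rule. If the index of the true cell differs from the guess by at least two, the learner is told the true cell and restricts $K$ to it.

Such a correction lowers $\fat_\gamma(K)$. Otherwise two cells at distance at least $\gamma$ would both have the full dimension, contradicting the definition. So there are at most $\fat_\gamma(\cY)$ corrections. Each is described by a time and by one of the at most $2+D/\gamma$ cells that meet $\ip{a_t}\cY$. For each list of at most $\fat_\gamma(\cY)$ corrections, take the expert that simulates the learner and outputs the midpoint of the guessed or corrected cell. It outputs zero if the list is inconsistent with the sequence.
\end{proof}

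\begin{lemma}\label{lem:slow}
Suppose the player cannot force a win within $k$ rounds at margin $r$. Let $\Gamma=\{2^ir/8:i\ge0\}\cap(0,D]$, and take the sets $\Omega_\gamma$ for $n=k(q+1)$. Then $r<D$ and
\[
kr\le8\sum_{\gamma\in\Gamma}\gamma\log\big(|\Gamma|\,|\Omega_\gamma|\big).
\]
\end{lemma}

\begin{proof}
Call a compact convex set $K\subseteq\cY$ \emph{$0$-resistant} if it is nonempty. Call it \emph{$(i+1)$-resistant} if for every $z\in\cY$ it has an $i$-resistant subset $K_z$ disjoint from $B(z,r)$. By hypothesis $\cY$ is $k$-resistant.

Let $K$ be $(i+1)$-resistant. For each $z\in\cY$ there is an affine function $\psi_z$, with unit gradient, such that $\psi_z\le0$ on $K_z$ and $\psi_z(z)>r$. Note that $\psi_z\le D$ on $\cY$, so $r<D$. The compact convex sets $\cY\cap\{\psi_z\le r\}$ have empty intersection. By Helly's theorem, at most $q+1$ of them already do. The minimax theorem then gives a probability distribution on the corresponding functions such that
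\begin{equation}\label{eq:drift}
\E\,\psi(u)>r\qquad\text{for all }u\in\cY .
\end{equation}
Make the corresponding sets $K_z$ the children of $K$. Starting from $\cY$, we obtain a tree of depth $k$ and a random path from its root to a leaf.

At each node of a path, feed the experts the gradients of the functions $\psi$ of all children of that node, in a fixed order. Adding the constant terms turns an expert's predictions into estimates of the values $\psi(u)$. These estimates depend only on the node. Say that $\omega\in\Omega_\gamma$ \emph{rejects} a child if its estimate exceeds $2\gamma$. Let $p_t(\omega)$ be the total probability of the rejected children at the $t$-th node. Say that $\omega$ \emph{survives} if the path never enters a child that it rejects. Since $(1-p)e^p\le1$, successive conditioning gives
\[
\E\Big[\mathbf 1\{\omega\text{ survives}\}\exp\Big(\sum_{t=1}^kp_t(\omega)\Big)\Big]\le1 .
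\]
Average this over $\gamma\in\Gamma$ and $\omega\in\Omega_\gamma$. We find one path on which, for every $\gamma\in\Gamma$, every surviving $\omega\in\Omega_\gamma$ has $\sum_tp_t(\omega)\le\log(|\Gamma||\Omega_\gamma|)$.

Fix this path and a point $u$ in its last set. For each $\gamma$, Lemma~\ref{lem:experts} gives an expert that tracks $u$ to within $2\gamma$. This expert survives, because $\psi(u)\le0$ for each child on the path. It also rejects every child with $\psi(u)>4\gamma$. Every number $\psi\le D$ satisfies
\[
\psi\le\frac r2+\sum_{\gamma\in\Gamma}4\gamma\,\mathbf 1\{\psi>4\gamma\}.
\]
Summing \eqref{eq:drift} over the $k$ nodes of the path therefore gives $kr\le kr/2+\sum_\gamma4\gamma\log(|\Gamma||\Omega_\gamma|)$.
\end{proof}

Lemma~\ref{lem:slow} cannot give margins below order $D/k$. For smaller margins we use a dimension-halving argument in the manner of \cite{MP}.

\begin{lemma}\label{lem:halve}
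If a compact convex set $K\subset\R^m$ is covered by at most $e^m$ balls of radius $s>0$, then some subspace $F$ of dimension $\lceil m/2\rceil$ satisfies $\gw(\cP_FK)\le Cs\sqrt m\log^2(2m)$.
\end{lemma}

\begin{proof}
The symmetric body $K'=K-K+B(0,s)$ is covered by at most $e^{2m}$ balls of radius $3s$. By (F4) there is $T\succ0$ with $\det T=1$ and $\gw(TK')\le Cs\sqrt m\log(2m)$. On the other hand,
\[
\gw(TK')\ge s\,\E\|T\xi\|\ge s\sqrt{2/(\pi m)}\,\tr T .
\]
So $\tr T\le Jm$, where $J=C\log(2m)\ge2$.

Put $i=\lceil m/2\rceil-1$. By the inequality of arithmetic and geometric means, the product of the $i$ largest eigenvalues is at most $(Jm/i)^i\le(2J)^{m/2}$ (the product is $1$ if $i=0$). More than $m/2$ eigenvalues remain and $\det T=1$, so the next eigenvalue is at least $1/(2J)$. Let $F$ be spanned by the top $\lceil m/2\rceil$ eigenvectors. Then $\|\cP_FT^{-1}\|_{\rm op}\le2J$. Since $K'$ contains a translate of $K$, (F5) gives $\gw(\cP_FK)\le2J\gw(TK')$.
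\end{proof}

\subsubsection{Proof of part (a)}
A method that makes no call outputs a point at distance at least $D/2$ from some $u\in\cY$. Taking $H=I$ and $y_H=u$ shows that $\cE_1(\cY)\ge D^2/8$. Hence $D\le3A$.

Put $\beta=(\nu-1)/2\ge1/2$ and $\ell=\nu\log(3qk)$. For $\gamma\le D$, the integer $N=\lfloor(15A/\gamma)^{1/\beta}\rfloor+1$ satisfies $\cE_N(\cY)\le A^2N^{-\nu}<\gamma^2/(200N)$. So Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:fat}
\fat_\gamma(\cY)\le C(A/\gamma)^{1/\beta}\log(6A/\gamma),\qquad0<\gamma\le D .
\end{equation}
Since $3\beta+4\le3\nu$, it is enough to prove that
\begin{equation}\label{eq:goal}
D_k\le(C\ell)^{3\beta+4}A\,k^{1/2-\beta}.
\end{equation}

\noindent\textbf{Case 1: $\beta\le1$.} Let $r=A(C_1\ell^3/k)^\beta\ge A/k$, where $C_1\ge1$, and suppose the player cannot force a win within $k$ rounds. In Lemma~\ref{lem:slow} we have $|\Gamma|\le C\ell$. By \eqref{eq:fat} and Lemma~\ref{lem:experts}, $\log(|\Gamma||\Omega_\gamma|)\le C\ell^2(A/\gamma)^{1/\beta}$ for $\gamma\in\Gamma$. The function $\gamma\mapsto\gamma(A/\gamma)^{1/\beta}$ is nonincreasing, so on $\Gamma$ it is at most $8r(A/r)^{1/\beta}$. Lemma~\ref{lem:slow} now gives
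\[
k\le C\ell^3(A/r)^{1/\beta}=Ck/C_1,
\]
with $C$ independent of $C_1$. This is false for $C_1>C$. Hence $r_k\le r$, which implies \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: $\beta>1$.} For $1\le m\le\max\{q,k\}$ put $\gamma_m=A(C_1\ell^2/m)^\beta$. If $C_1$ is a large absolute constant, \eqref{eq:fat} shows that Lemma~\ref{lem:experts}, with $n=m$ and $\gamma=\gamma_m$, uses at most $e^m$ experts. (If $\gamma_m>D$ it uses one.) Feed these experts an orthonormal basis of a subspace. It follows that every $m$-dimensional orthogonal projection of $\cY$ is covered by at most $e^m$ balls of radius $2\gamma_m\sqrt m$.

Fix $1\le j\le k$ and start from $E=\R^q$. While $m=\dim E$ exceeds $j$, apply Lemma~\ref{lem:halve} to $\cP_E\cY$, and replace $E$ by the orthogonal complement of $F$ in $E$. This stops after at most $1+\log_2q$ steps. The final $E^\perp$ is the orthogonal sum of the subspaces $F$. Gaussian width is subadditive over such a sum, and $m\gamma_m$ is decreasing in $m$. Therefore
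\[
\dim E\le j,\qquad\gw(\cP_{E^\perp}\cY)\le C\ell^3j\gamma_j .
\]
By (F5), $\cP_{E^\perp}\cY$ is covered by $2^j$ balls of radius $s=C\ell^3\sqrt j\,\gamma_j$. The set $\cP_E\cY$ is covered by $(1+2D/s)^j\le2^{C\ell j}$ balls of radius $s$. Take products of the two covers and move the centers into $\cY$. This gives $e_i(\cY)\le3s$ for all $i\ge C\ell j$.

Choose $j=\lfloor k/(C_2\ell)\rfloor$ with $C_2$ large. If $j\ge1$, then $\lfloor k/7\rfloor\ge C\ell j$ and $j\ge k/(2C_2\ell)$. Lemma~\ref{lem:entropy} gives
\[
D_k\le C\ell s\le C\ell^4A(C_1\ell^2)^\beta j^{1/2-\beta},
\]
which implies \eqref{eq:goal}. If $j=0$, then $k<C_2\ell$, and \eqref{eq:goal} follows from $D_k\le D\le3A$.

The last assertion of (a) is Theorem~\ref{thm:main} with $k=N$. \qed

\subsubsection{Proof of part (b)}
Put $\gamma=\sqrt{200N\eta}$ and $\ell=\log(3qN(1+D^2/\eta))$. By Lemma~\ref{lem:lower}, $\fat_\gamma(\cY)<j$ for $j=\lceil CN\ell\rceil$.

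Take $u\in\cY$ and sort its coordinates so that $|u_{(1)}|\ge|u_{(2)}|\ge\cdots$. Let $\tau^2=\sum_{i>j}u_{(i)}^2$. Split the coordinates into $j$ groups according to their rank modulo $j$. Each group has squared norm at least $\sum_{i\ge1}u_{(ij)}^2\ge\tau^2/j$. Setting any collection of groups to zero gives a point of $\cY$. So $\cY$ contains the vertices of a box with $j$ orthogonal edges, each of length at least $\tau/\sqrt j$. Since $\fat_\gamma(\cY)<j$, we must have $\tau<s$, where $s=\gamma\sqrt j$.

Thus every point of $\cY$ is within distance $s$ of a point of $\cY$ with at most $j$ nonzero coordinates. These sparse points have an $s$-net, chosen among them, of size at most $(q(1+2D/s))^j\le2^{C\ell j}$. Hence $e_i(\cY)\le2s$ for $i=\lceil C\ell j\rceil$. With $k=7i\le CN\ell^2$, Lemma~\ref{lem:entropy} gives
\[
\frac{D_k^2}{k^2}\le\frac{C\ell^2\gamma^2j}{\ell^2j^2}\le C\eta .\tag*{\qed}
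\]

\end{document}
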